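\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Oh}{\mathcal{O}}

\title{A Price of Anarchy Dichotomy for Network Creation\\ with Gradual Degree Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the degree price network creation game of Chauhan et al.~[SAGT'17], the price of an edge is a function $f$ of the degree of the node to which it is bought. The Price of Anarchy is known to be constant if $f$ is linear. For the classical game with a uniform price it has recently been shown to be unbounded.

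We call a nondecreasing price function gradual if $f(d)=\Oh(f(d-1)+1)$, and we prove that a gradual price function has constant Price of Anarchy if and only if it is polynomially bounded. The lower bound does not need gradualness: every price function which is not polynomially bounded has equilibria of arbitrarily large average distance, which we find among random regular graphs. The upper bound fails without gradualness. For gradual $f(d)=\Oh(d^\beta)$ it holds even if agents act only within distance $2\lfloor\beta\rfloor+4$. Distance two does not suffice: for $f(d)=d^\beta$ with $\beta\ge2$, the Price of Anarchy of the $2$-local game is $\Oh(n^{\max\{1-1/\beta,\,(\beta-3)/2\}})$, and this is tight for infinitely many $n$.
\end{abstract}

\section{Introduction}
A central question about networks built by selfish agents is whether they are almost as good as centrally designed ones. In the Network Creation Game (NCG) of Fabrikant et al.~\cite{Fab03}, agents buy edges at a uniform price $\alpha$ in order to be close to all other agents. Its equilibria were long conjectured to be optimal up to a constant factor. Alimi et al.~\cite{ABGL26} have now refuted this conjecture, with a price $\alpha$ that is tuned to the number of agents.

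Chauhan, Lenzner, Melnichenko and Molitor~\cite{CLMM17} proposed a model in which nothing can be tuned in this way. The price of an edge is determined by the popularity, that is, the degree, of the node to which it leads. They showed that every linear price guarantees a constant Price of Anarchy. Their argument is specific to linear prices: an edge to a distant node brings all neighbors of this node closer, and this pays for the edge. It already fails for the price $d\log d$.

This leaves open why degree prices lead to efficient networks. Linearity could be essential, or it could be enough that the pricing rule is independent of the number of agents. We show that neither is the case. For prices without large jumps, the dividing line is polynomial growth.

\subsection{Model and Notation}
We consider connected simple undirected networks $G=(V,E)$ on $n\ge 2$ nodes. We write $\dist(u,v)$ for the hop distance, $\deg(v)$ for the degree and $D$ for the diameter. The nodes at distance at most $j$ from $u$ form the set $N_j(u)$, and those at distance exactly $j$ form $B_j(u)$. We use the same notation with a set of nodes in place of $u$. A \emph{bridge} is an edge whose removal disconnects $G$.

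A \emph{price function} is a nondecreasing function $f\colon\mathbb{N}_0\to\mathbb{R}_{\ge0}$. Every node is an agent, and every edge is owned by exactly one of its endpoints. If agent $u$ owns the edges to the nodes in $S_u$, then her cost in the \emph{degree price network creation game (degNCG)} is
\[
\cost_u(G)=\sum_{v\in S_u}f(\deg(v)-1)+\sigma_G(u),\qquad\text{where }\sigma_G(u)=\sum_{w\in V}\dist(u,w).
\]
The main model of~\cite{CLMM17} is $f(d)=d$. In a \emph{move}, an agent deletes any number of her edges and buys any number of new ones. Disconnecting the network has infinite cost. In terms of the degrees before the move, keeping an edge to $v$ costs $f(\deg(v)-1)$, and a new edge to $v$ costs $f(\deg(v))$.

A network is in \emph{Nash equilibrium (NE)} if no agent has a move which strictly decreases her cost. In the \emph{$k$-local} game, the deg$k$NCG, agent $u$ may buy new edges only to nodes in $N_k(u)$. Its equilibria are called $k$NE. We allow $k=\infty$, which gives the degNCG. Every NE is a $k$NE for all $k$. If $f(1)\ge1$, then the star whose center owns all edges is a NE.

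The \emph{social cost} $\cost(G)$ is the sum of the costs of all agents, and $\opt_n$ is its minimum over all networks on $n$ nodes. Since all distances are at least one and the star has diameter at most two,
\begin{equation}\label{eq:opt}
n(n-1)\le\opt_n\le(2+f(0))\,n^2 .
\end{equation}
The \emph{Price of Anarchy (PoA)} for $n$ agents is the largest ratio $\cost(G)/\opt_n$ of an equilibrium $G$. It is \emph{constant} if it is bounded independently of $n$. Unless stated otherwise, constants may depend on $f$.

We call $f$ \emph{polynomially bounded} if $f(d)=\Oh(d^\beta)$ for some $\beta>0$. We call $f$ \emph{gradual} if there is a constant $c$ such that $f(d)\le c\,(f(d-1)+1)$ for all $d\ge1$. Thus one additional neighbor changes the price by at most a constant factor, up to an additive constant. For example, $d^\beta$, $(d+1)^{\log(d+1)}$ and $2^d$ are gradual.

\subsection{Related Work}
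The NCG~\cite{Fab03} is the case $f\equiv\alpha$, where $\alpha$ may depend on $n$. For every fixed $\varepsilon>0$, its PoA is constant if $\alpha\le n^{1-\varepsilon}$~\cite{De12} or $\alpha>(1+\varepsilon)n$~\cite{AM19}, and it is always $2^{\Oh(\sqrt{\log n})}$~\cite{De12}. Our upper bounds use two ideas from this line of work. We charge edge prices to shortest path trees as in~\cite{Fab03,CLMM17}, and we use the ball growing argument of Demaine et al.~\cite{De12}.

Alimi et al.~\cite{ABGL26} proved a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ for the NCG and infinitely many $n$. Their work is the closest to our lower bound. In both constructions the networks are regular or almost regular, nearly all pairs of nodes have the same distance, and an edge is justified by the nodes to which it is the only shortest first step. Their networks come from finite geometry. They exist for special maximum degrees $d$ and are shown to be stable for certain prices of order $d^{\Oh(\log d)}$. An arbitrary price function dictates both the degree and the price, so we need a family with free parameters and use random graphs.

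The degNCG was introduced in~\cite{CLMM17}. Besides the constant PoA for linear prices, it is shown there that for $f(d)=d$ the PoA is constant in the $4$-local game and $\Oh(\sqrt n)$ in the $2$-local game. We are not aware of earlier results for superlinear degree prices. In other models with non-uniform cost, the price depends on the quality of the edge~\cite{CMM14}, on an underlying geometry~\cite{BFLM19}, or on the distance of its endpoints in the rest of the network~\cite{BFLLM21}.

Locality in the NCG was first studied by Bil\`o et al.~\cite{BGLP14}. The notion used here is due to Cord-Landwehr and Lenzner~\cite{CL15}. For $1\le\alpha\le n^{1-\varepsilon}$ they obtain a constant PoA if $k$ is exponentially large in $1/\varepsilon$.

\subsection{Our Contribution}
Our main result is the following dichotomy (Corollary~\ref{cor:main}).
\begin{quote}
\emph{For a gradual price function $f$, the PoA of the degNCG is constant if and only if $f$ is polynomially bounded.}
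\end{quote}
For the upper bound we show that polynomial prices force a cheap node into the vicinity of every node. An edge to such a node cannot shorten many distances, and this makes the network expand quickly. The argument is local. For gradual $f(d)=\Oh(d^\beta)$ it gives constant diameter and constant PoA for all $k\ge2\lfloor\beta\rfloor+4$ (Theorems~\ref{thm:diam} and~\ref{thm:poa}). For $f(d)=d^\beta$ in the unrestricted game, the supremum of the PoA over all $n$ grows as $2^{\Theta(\beta)}$ (Theorem~\ref{thm:beta}). Gradualness cannot be dropped from the upper bound (Remark~\ref{rem:jump}).

The lower bound holds for every price function that is not polynomially bounded, gradual or not (Theorem~\ref{thm:lower}). The difficulty is that such a function may satisfy $f(d)/f(d-1)=1+\omega(1)/d$ with an arbitrarily slowly growing numerator. We therefore have to compare the values of old and new edges up to a relative error of $\Oh(1/d)$, for all moves at once. We achieve this in random $d$-regular graphs (Theorem~\ref{thm:regular}).

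Finally, we show that $2$-local moves are too weak for superlinear prices $d^\beta$ with $\beta\ge2$, and we determine the exponent of the PoA in this range (Theorem~\ref{thm:two}). For the quadratic price, the PoA is of order $\sqrt n$ for $k=2$ and infinitely many $n$, but constant for $k\ge8$.

\section{Polynomial Prices}\label{sec:upper}
Throughout this section $G$ is a $k$NE with $k\ge2$.

\subsection{Finding Cheap Nodes}
We start with a version of the charging argument from~\cite{Fab03,CLMM17}.

\begin{lemma}\label{lem:cycles}
Let $\ell\ge3$. The edges which an agent owns and which lie on a cycle of length at most $\ell$ cost at most $(\ell-2)n$ in total. In particular, her non-bridges cost at most $2Dn$ in total.
\end{lemma}
\begin{proof}
Fix a shortest path tree rooted at agent $u$, and let $R_v$ be the node set of the subtree rooted at her neighbor $v$. Suppose that she owns $uv$ and that $uv$ lies on a cycle of length at most $\ell$. Deleting $uv$ affects only her distances to $R_v$, and each grows by at most $\ell-2$. Hence $uv$ costs at most $(\ell-2)|R_v|$. The sets $R_v$ are disjoint, which proves the first claim. If $uv$ is not a bridge, then a second edge leaves $R_v$. Together with the tree it forms a cycle through $uv$ of length at most $2D+1$.
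\end{proof}

\noindent A node $v$ is \emph{$\theta$-cheap} if $f(\deg_G(v))\le\theta$. We say that $G$ is \emph{$(\theta,t)$-covered} if every node has a $\theta$-cheap node within distance $t$, and if this remains true when distances are measured in $G-e$ for any bridge $e$.

\begin{lemma}\label{lem:cheap}
Let $\delta,p>0$ and let $t\ge1$ be an integer. Suppose that every node $v$ which is not $\theta$-cheap satisfies $\deg(v)\ge\delta+1$ and $f(\deg(v)-1)\ge p$. If
\[
\left(\frac{\delta}{2+4tn/p}\right)^{t}>n,
\]
then $G$ is $(\theta,t)$-covered.
\end{lemma}
\begin{proof}
Let $H$ be $G$ or $G-e$, and let $N_i$ be the ball of radius $i$ in $H$ around some node. Assume that $N_t$ contains no $\theta$-cheap node. For $0\le i<t$ we count the edges of $H$ inside $N_{i+1}$.

Fewer than $|N_{i+1}|$ of them belong to a fixed shortest path tree rooted at the center. Each of the others lies on a cycle of length at most $2t+1$ and costs at least $p$. By Lemma~\ref{lem:cycles}, no agent owns more than $2tn/p$ of those. On the other hand, every node of $N_i$ has at least $\delta$ incident edges in $H$, and all of them lie inside $N_{i+1}$. Thus
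\[
\delta|N_i|/2\le(1+2tn/p)\,|N_{i+1}| .
\]
Multiplying these inequalities gives $|N_t|>n$, a contradiction.
\end{proof}

\subsection{Bounding the Diameter}
For nodes $u,z$ and an integer $\rho\ge1$, let
\[
A_\rho(u,z)=\{w\in V:\dist(u,z)+\dist(z,w)\le\dist(u,w)+2\rho\}
\]
be the set of nodes which $u$ reaches via $z$ with a detour of at most $2\rho$. This set is small, even if $z$ is far outside the range in which $u$ can act.

\begin{lemma}\label{lem:behind}
Let $G$ be $(\theta,t)$-covered.
\begin{enumerate}
\item If $k\ge2t+2$ and $\dist(u,z)=4(t+2)\rho$, then $|A_\rho(u,z)|\le2\theta$.
\item If $k=\infty$, $\rho>t$ and $\dist(u,z)=4\rho$, then $|A_\rho(u,z)|\le\theta/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $u=u_0,u_1,\dots,u_{4\rho}=z$ lie on a shortest path, with consecutive nodes at distance $t+2$. For a node $w$ consider the nonnegative integers
\[
e_i(w)=t+2+\dist(u_i,w)-\dist(u_{i-1},w),\qquad 1\le i\le4\rho .
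\]
If $w\in A_\rho(u,z)$, then their sum is at most $2\rho$, so at least $2\rho$ of them vanish.

Now fix $i$, and let $y$ be a $\theta$-cheap node within distance $t$ of $u_i$. Since $2\le\dist(u_{i-1},y)\le2t+2$, agent $u_{i-1}$ may buy an edge to $y$. If $e_i(w)=0$, this reduces her distance to $w$ to at most $1+t+\dist(u_i,w)=\dist(u_{i-1},w)-1$. Hence $e_i(w)=0$ holds for at most $\theta$ nodes $w$. Double counting yields $2\rho\,|A_\rho(u,z)|\le4\rho\,\theta$.

2. Agent $u$ may buy an edge to a $\theta$-cheap node within distance $t$ of $z$. This reduces her distance to every node of $A_\rho(u,z)$ by at least $2\rho-t-1\ge\rho$.
\end{proof}

\noindent Let $\nu(\rho)=\min_{v}|N_\rho(v)|$. If $\nu(\rho)>n/2$, then any two balls of radius $\rho$ meet, and so $D\le2\rho$. The next lemma is the ball growing step of~\cite{De12}.

\begin{lemma}\label{lem:grow}
Let $r\ge1$ be an integer, and suppose that $|A_\rho(u,z)|\le M$ whenever $\dist(u,z)=r$. Then $\nu(r+\rho)>n/2$ or $\nu(r+\rho)\ge\frac{n}{2M}\,\nu(\rho)$.
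\end{lemma}
\begin{proof}
Let $|N_{r+\rho}(u)|=\nu(r+\rho)\le n/2$. Choose a maximal set $Z\subseteq B_r(u)$ with pairwise distances greater than $2\rho$. At least $n/2$ nodes $w$ lie outside $N_r(u)$. A shortest path from $u$ to such a node meets $B_r(u)$ within distance $2\rho$ of some $z\in Z$, and then $w\in A_\rho(u,z)$. Hence $|Z|\ge n/(2M)$. The balls $N_\rho(z)$ with $z\in Z$ are disjoint subsets of $N_{r+\rho}(u)$.
\end{proof}

\begin{theorem}\label{thm:diam}
Let $f$ be gradual with $f(d)=\Oh(d^\beta)$, where $\beta>0$. Let $t=\lfloor\beta\rfloor+1$ and $k\ge2t+2$. Then the diameter of every $k$NE is bounded by a constant which depends only on $f$. Moreover, every sufficiently large $k$NE is $(n,t)$-covered.
\end{theorem}
\begin{proof}
Choose $c$ such that $f(d)\le c\,d^\beta$ and $f(d)\le c\,(f(d-1)+1)$ for all $d\ge1$. Since $t>\beta$, there is an $\varepsilon\in(0,1)$ with
\[
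t\left(\frac{1-\varepsilon}{\beta}-\varepsilon\right)>1 .
\]
We may assume that $n$ is large in terms of $c$, $\beta$ and $\varepsilon$. Put
\[
\theta=n^{1-\varepsilon},\qquad\delta=(\theta/c)^{1/\beta}-1,\qquad p=\theta/c-1 .
\]
Every node $v$ with $f(\deg(v))>\theta$ satisfies $\deg(v)\ge\delta+1$ and $f(\deg(v)-1)\ge p$. Moreover, $\delta/(2+4tn/p)=\Omega(n^{(1-\varepsilon)/\beta-\varepsilon})$. By Lemma~\ref{lem:cheap}, $G$ is $(\theta,t)$-covered, and hence also $(n,t)$-covered.

By the first part of Lemma~\ref{lem:behind}, we can apply Lemma~\ref{lem:grow} with $r=4(t+2)\rho$ and $M=2\theta$. Thus, unless $\nu((4t+9)\rho)>n/2$, we have
\[
\nu((4t+9)\rho)\ge\tfrac14n^{\varepsilon}\,\nu(\rho)\ge n^{\varepsilon/2}\,\nu(\rho).
\]
Starting from $\rho=1$, the value of $\nu$ exceeds $n/2$ after at most $\lceil2/\varepsilon\rceil$ steps. It follows that $D\le2(4t+9)^{\lceil2/\varepsilon\rceil}$.
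\end{proof}

\subsection{Price of Anarchy}
With superlinear prices, a small diameter does not by itself bound the social cost, because bridges may be very expensive (see Lemma~\ref{lem:tree}). Cheap nodes rule this out.

\begin{lemma}\label{lem:cost}
If $G$ is $(\theta,t)$-covered and $k\ge t+1$, then $\cost(G)\le(3D+t)n^2+\theta n$.
\end{lemma}
\begin{proof}
Distances contribute at most $Dn^2$. By Lemma~\ref{lem:cycles}, non-bridges contribute at most $2Dn^2$. Let $u$ own a bridge $uv$, and let $y$ be a $\theta$-cheap node within distance $t$ of $v$ in $G-uv$. If $y=v$, then the bridge costs at most $\theta$. Otherwise $u$ may replace $uv$ by $uy$, which increases each of her distances by at most $t$. In both cases $uv$ costs at most $\theta+tn$. There are fewer than $n$ bridges.
\end{proof}

\noindent There are only finitely many networks of any given size. So Theorem~\ref{thm:diam}, Lemma~\ref{lem:cost} and~\eqref{eq:opt} give the first half of the dichotomy.

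\begin{theorem}\label{thm:poa}
Let $f$ be gradual with $f(d)=\Oh(d^\beta)$, where $\beta>0$. Then the PoA is constant in the degNCG and in the deg$k$NCG for every $k\ge2\lfloor\beta\rfloor+4$.
\end{theorem}

\noindent For monomials we can determine how the constant depends on the exponent.

\begin{theorem}\label{thm:beta}
For $f(d)=d^\beta$, the supremum over all $n$ of the PoA of the degNCG is $2^{\Theta(\beta)}$ as $\beta\to\infty$.
\end{theorem}
\begin{proof}
Let $\beta\ge4$. In this proof all hidden constants are absolute. For the lower bound take a cycle on $n=\lfloor2^{\beta/2}\rfloor$ nodes. Every edge costs $1$, so deletions alone do not pay. A new edge costs $2^\beta\ge n^2$, which exceeds the whole cost of any agent. Thus the cycle is a NE, and its social cost is $\Omega(n)\cdot\opt_n$.

For the upper bound let $G$ be a NE and put $\Delta=n^{1/\beta}$. First assume $\Delta\ge2^{24}$. Let
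\[
t=\lfloor4\beta\rfloor+1,\qquad L=\lceil2^{\beta+1}t\rceil,\qquad\theta=Ln\Delta^{-1/3}.
\]
A node $v$ which is not $\theta$-cheap has $\deg(v)\ge\Delta^{2/3}\ge2$, and hence $f(\deg(v)-1)\ge2^{-\beta}\theta$. With $\delta=\Delta^{2/3}-1$ and $p=2^{-\beta}\theta$ we get
\[
\frac{\delta}{2+4tn/p}\ge\frac{\Delta^{2/3}-1}{2+2\Delta^{1/3}}=\frac{\Delta^{1/3}-1}{2}\ge\Delta^{1/4}.
\]
So $G$ is $(\theta,t)$-covered by Lemma~\ref{lem:cheap}. For $\rho\ge2L$, the second part of Lemma~\ref{lem:behind} and Lemma~\ref{lem:grow} give $\nu(5\rho)>n/2$ or $\nu(5\rho)\ge\Delta^{1/3}\nu(\rho)$. Hence $D\le4L\cdot5^{\lceil3\beta\rceil}$, and Lemma~\ref{lem:cost} yields $\cost(G)\le2^{\Oh(\beta)}n^2$.

Now assume $n<2^{24\beta}$. By Lemma~\ref{lem:cycles}, every non-bridge costs at most $n^2$. Let $u$ own a bridge $uv$. The component of $v$ in $G-uv$ contains a leaf of $G$ or a node to which a non-bridge is bought. Such a node is $2^\beta n^2$-cheap. As in Lemma~\ref{lem:cost}, the bridge costs at most $(2^\beta+1)n^2$. Thus $\cost(G)=\Oh(2^\beta n^4)\le2^{\Oh(\beta)}$.
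\end{proof}

\begin{remark}
In the classical NCG with $\alpha\le n^{1-\varepsilon}$, every network is $(n^{1-\varepsilon},0)$-covered. Lemmas~\ref{lem:behind}--\ref{lem:cost} therefore show that, for fixed $\varepsilon>0$, its PoA is constant already with $2$-local moves. In~\cite{CL15} this needs a radius exponential in $1/\varepsilon$.
\end{remark}

\begin{remark}\label{rem:jump}
Theorem~\ref{thm:poa} fails without gradualness. Choose $5\le d_1<d_2<\cdots$ such that each $d_i-1$ is prime and $d_{i+1}>d_i^7$. Let $f(d)=1$ for $d<d_1$ and $f(d)=d_i^7$ for $d_i\le d<d_{i+1}$. Then $f$ is polynomially bounded.

For $d=d_i$, take $d$ copies of the incidence graph of a projective plane of order $d-1$. Remove an edge $x_jy_j$ from the $j$-th copy, and add the edges $y_jx_{j+1}$ cyclically. The result is $d$-regular, has no cycle shorter than six, has $n\le2d^3$ nodes, and has average distance $\Omega(d)$. It is a NE. Indeed, a new edge costs $d^7$, which exceeds the whole cost of any agent. Deleting an edge $uv$ saves $f(d-1)\le d-1$ and moves the $d-1$ other neighbors of $v$ away from $u$, and these sets are disjoint for different $v$.
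\end{remark}

\section{Superpolynomial Prices}\label{sec:lower}
In a $d$-regular network all existing edges cost $f(d-1)$ and all new edges cost $f(d)$. We show that random regular networks of large average distance are stable as soon as there is a small gap between these two prices at the right place.

\subsection{The Value of Edges in Random Regular Networks}
For integers $r\ge20$ and large $d$ put
\[
m=d-1,\qquad T=m^r,\qquad\alpha=(1-d^{-1/2})\,T,\qquad n=2\lceil d^{3/2}T/2\rceil .
\]
Note that $n\ge d^{20}$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ nodes. Every ball satisfies $|N_j(v)|\le2m^j$. In this subsection hidden constants are absolute, and \emph{with high probability (whp)} means with probability tending to $1$ as $d\to\infty$, uniformly in $r$.

We use the pairing model~\cite{Bol80}. Every node has $d$ \emph{points}, and a uniformly random perfect matching of the $dn$ points, the \emph{pairing}, defines a multigraph. Conditioned on being simple, it is distributed as $G$. We expose the pairs one at a time and call a point \emph{free} while its pair is not exposed. We need three standard facts.
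\begin{itemize}
\item[(F1)] For $d=o(n^{1/3})$ the pairing is simple with probability $\exp(-(d^2-1)/4+o(1))$~\cite{McK85}. In our range this is at least $e^{-d^2}$.
\item[(F2)] Let $Y$ be a function of a uniformly random perfect matching of $M$ points. If exchanging the partners of two pairs changes $Y$ by at most $2$, then $\Pr(|Y-\mathbb{E}Y|\ge x)\le2\exp(-x^2/(4M))$. This follows from Azuma's inequality, see~\cite[Theorem~2.19]{Wor99}.
\item[(F3)] Let $Y$ be a sum of indicators which are revealed one at a time and whose conditional probabilities always add up to at most $\mu$. Then $\Pr(Y\ge x)\le(e\mu/x)^x$ for $x>0$. This is Chernoff's bound for adapted sequences.
\end{itemize}
For events whose failure probability is too large to use (F1), we rely on a standard switching estimate.

\begin{lemma}\label{lem:switch}
Condition on the pairing being simple and on at most $dn/8$ exposed pairs. Then two given free points form a pair with probability at most $2/(dn)$.
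\end{lemma}
\begin{proof}
Consider a simple pairing which contains the exposed pairs and the pair $xx'$ in question. Choose an unexposed ordered pair $(y,y')$ such that neither of its nodes is equal or adjacent to the node of $x$ or of $x'$. There are at least $3dn/4-4d^2\ge dn/2$ choices. Replacing $xx'$ and $yy'$ by $xy$ and $x'y'$ gives a simple pairing which contains the exposed pairs. It determines both the original pairing and $(y,y')$.
\end{proof}

\noindent The \emph{exploration} from a node $u$ proceeds in rounds. Round $i$ exposes the partners of all free points on $B_{i-1}(u)$ and thereby discovers $B_i(u)$. A node is \emph{private} to the edge $uv$ if it has a unique shortest path from $u$ and this path starts with $uv$. Let $Q_{uv}$ be the set of points which are free after round $r$ and lie on nodes of $B_r(u)$ that are private to $uv$.

\begin{lemma}\label{lem:private}
Whp, $|Q_{uv}|\ge T-\Oh(T/d)$ for every node $u$ and every neighbor $v$ of $u$.
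\end{lemma}
\begin{proof}
We condition on simplicity. The first $r$ rounds expose at most $2T$ pairs, so Lemma~\ref{lem:switch} applies. The \emph{branch} of $v$ consists of $v$ and its descendants in the exploration tree. An exposure is a \emph{collision} if the partner lies on a node which has already been discovered. Let $Y_i$ be the number of collisions in round $i$ which involve a point in the branch of $v$.

Let $q_i$ be the number of points which are free after round $i$ and lie on nodes of $B_i(u)$ private to $uv$. Then $q_1=m$. Each of the $q_{i-1}$ points discovers a private node with $m$ free points, unless this point or the node it discovers is involved in a collision in round $i$. Hence $q_i\ge m(q_{i-1}-2Y_i)$, and
\begin{equation}\label{eq:loss}
\frac{|Q_{uv}|}{T}\ge1-2\sum_{i=2}^r\frac{Y_i}{m^{i-1}} .
\end{equation}
In round $i$, each branch starts at most $m^{i-1}$ exposures and never has more than $m^i$ free points. An exposure from the branch of $v$ counts towards $Y_i$ with probability at most $2m^i/n$. Any other exposure does so with probability at most $2m^i/(dn)$. These probabilities add up to at most $\mu_i=4m^{2i-1}/n$.

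For the rounds with $m^i\le n^{1/4}$ we have $\sum\mu_i\le n^{-1/2}$. By (F3), these rounds satisfy $\sum Y_i\le6$, except with probability $n^{-3}$. Each later round satisfies $Y_i\le2e\mu_i+4\log_2n$, except with probability $n^{-4}$. If all these bounds hold, then the sum in~\eqref{eq:loss} is
\[
\Oh\!\left(\frac1m+\frac Tn+\frac{m\log n}{n^{1/4}}\right)=\Oh(1/d).
\]
A union bound over the $dn$ choices of $(u,v)$ and the $r\le\log_2 n$ rounds completes the proof.
\end{proof}

\noindent An \emph{$(a,b)$-change at $u$} deletes $a$ edges at $u$ and adds $b$ edges from $u$ to non-neighbors. We denote the resulting graph by $G'$ and its balls by $N'_j(u)$. Almost all of the effect of a change is visible at radius $r+1$.

\begin{lemma}\label{lem:layer}
Whp, every node $u$ satisfies $|B_{r+1}(u)|\ge2dT/3$, and every $(a,b)$-change at $u$ with $b\le4d^{3/2}$ satisfies
\[
|N'_{r+1}(u)|-|N_{r+1}(u)|\le(b-a)\,\alpha+\Oh\big((a+b+1)\,T/d\big).
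\]
\end{lemma}
\begin{proof}
Specify a change by the node $u$, by the $a$ points of $u$ whose edges are deleted, and by the set $X$ of the $b$ new neighbors. We first work in the unconditioned pairing model.

Run $r$ rounds of the exploration from $u$. Then expose all remaining pairs with a point on $N_{r-2}(X)$. The first stage exposes $\Oh(T)$ pairs and the second $\Oh(bT/d)$ pairs, so $\Oh(n/d)$ pairs are exposed in total. Call a node \emph{fresh} if all its points are still free. The non-fresh nodes are exactly those in $N_r(u)\cup N_{r-1}(X)$. There are $n_0=n-\Oh(n/d)$ fresh nodes and $M=dn-\Oh(n/d)$ free points, and the rest of the pairing is uniform on these points.

Let $Q$ be the set of free points on $B_r(u)$. Obtain $Q'$ from $Q$ by first removing $Q_{uv}$ for every deleted edge $uv$ and then adding all free points on $B_{r-1}(X)$. Both sets are determined by the exposed pairs. For a set $S$ of free points on non-fresh nodes, let $H(S)$ be the number of fresh nodes with a point matched into $S$. By symmetry, its conditional expectation is a function $h(|S|)$.

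\emph{Concentration.} By (F2),
\begin{equation}\label{eq:conc}
|H(Q)-h(|Q|)|\le T/d\qquad\text{and}\qquad|H(Q')-h(|Q'|)|\le T/d,
\end{equation}
except with probability $4\exp(-n/(16d^6))$. There are at most $n2^d(n+1)^{4d^{3/2}}\le\exp(d^2\ln n)$ changes, and $n\ge d^{20}$. By (F1), whp $G$ satisfies~\eqref{eq:conc} for all changes. From now on we assume this and the conclusion of Lemma~\ref{lem:private}.

\emph{The sizes of $Q$ and $Q'$.} After the first stage, $B_r(u)$ has between $dT-\Oh(T)$ and $dT$ free points. The second stage uses up $\Oh(bT/d)$ of them. The sets $Q_{uv}$ are disjoint, and $B_{r-1}(X)$ has at most $bdm^{r-1}$ free points. Therefore
\begin{equation}\label{eq:sizes}
|Q|/n=d^{-1/2}+\Oh(1/d)\qquad\text{and}\qquad|Q'|-|Q|\le(b-a)T+\Oh((a+b)T/d).
\end{equation}

\emph{The function $h$.} Let $|S|=s$. The increment $h(s+1)-h(s)$ is the probability that one further point is matched to a fresh node none of whose other $d-1$ points is matched into $S$. It is nonincreasing in $s$, so $h$ is concave. By the Bonferroni inequalities,
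\[
h(s+1)-h(s)=\frac{dn_0}{M-1}\left(1-\frac{(d-1)s}{M-3}+\Oh\!\left(\frac{d^2s^2}{M^2}\right)\right).
\]
Put $\lambda=h(|Q|)-h(|Q|-1)$. Then~\eqref{eq:sizes} gives $\lambda=1-d^{-1/2}+\Oh(1/d)$. Concavity implies $h(|Q'|)-h(|Q|)\le\lambda(|Q'|-|Q|)$. With~\eqref{eq:conc} and~\eqref{eq:sizes} we obtain
\begin{equation}\label{eq:H}
H(Q')-H(Q)\le(b-a)\,\alpha+\Oh((a+b+1)T/d).
\end{equation}
Concavity also implies $h(|Q|)\ge\lambda|Q|$. For $X=\emptyset$ this yields $|B_{r+1}(u)|=H(Q)\ge2dT/3$.

\emph{Comparing the balls.} The ball $N_{r+1}(u)$ contains $H(Q)$ fresh nodes. Let $w$ be a fresh node in $N'_{r+1}(u)$, and take a shortest path from $u$ to $w$ in $G'$. If its first edge is new, then the predecessor of $w$ lies in $B_{r-1}(X)$. Otherwise the path is a shortest path in $G$, so the predecessor lies in $B_r(u)$ and is not private to a deleted edge. In both cases $w$ has a point matched into $Q'$. Hence $N'_{r+1}(u)$ contains at most $H(Q')$ fresh nodes.

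A non-fresh node outside $N_{r+1}(u)$ lies in $N_{r-1}(X)$, which has $\Oh(bT/d)$ elements. The claim now follows from~\eqref{eq:H}.
\end{proof}

\noindent Next we show that almost nothing can be gained at larger radii.

\begin{lemma}\label{lem:tail}
Whp, $G$ is connected and every node $u$ satisfies $\sum_{j\ge r+2}(n-|N_j(u)|)\le T/d$.
\end{lemma}
\begin{proof}
Let $U_j=V\setminus N_j(u)$. In the unconditioned model, run $r+1$ rounds of the exploration, and consider an outcome with $|B_{r+1}(u)|\ge2dT/3$. Round $r+1$ exposes at most $dT$ pairs. So $B_{r+1}(u)$ has at least $2d^2T/3-dT\ge\sqrt d\,n/2$ free points. Matching all points of an undiscovered node takes at least $d/2$ exposures. Hence this node lies in $U_{r+2}$ with probability at most
\[
\left(1-\frac1{2\sqrt d}\right)^{d/2}\le e^{-\sqrt d/4}\le d^{-4}.
\]
By (F2), we have $|U_{r+2}|\le2n/d^4$, except with probability $2\exp(-n/(4d^9))$. By (F1) and Lemma~\ref{lem:layer}, whp this bound holds in $G$ for all $u$.

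We also claim that whp no set of $s$ nodes with $1\le s\le n/d^3$ spans $2s$ or more edges. Expose the at most $ds$ pairs at a fixed set of $s$ nodes. By Lemma~\ref{lem:switch}, each stays inside the set with conditional probability at most $2s/n$. By (F3), the expected number of violating sets is at most
\[
\sum_{1\le s\le n/d^3}\left(\frac{en}{s}\right)^{s}\left(\frac{eds}{n}\right)^{2s}\le\sum_{s\ge1}(e^3/d)^s=\Oh(1/d).
\]

All edges at $U_{j+1}$ lie inside $U_j$. For $j\ge r+2$ we therefore get $d|U_{j+1}|/2\le2|U_j|$, and so $|U_{j+1}|\le|U_j|/2$. Thus $G$ is connected, and the sum is at most $4n/d^4\le T/d$.
\end{proof}

\noindent Together, the lemmas show that old edges are worth at least $\alpha$ and new edges at most $\alpha$, up to a relative error of $\Oh(1/d)$.

\begin{theorem}\label{thm:regular}
There are absolute constants $K$ and $d_0$ such that for all $d\ge d_0$ and $r\ge20$ there is a connected $d$-regular graph $G$ on $n$ nodes with the following properties. Every node $u$ has $\sigma_G(u)\ge rn/2$, and every $(a,b)$-change at $u$ satisfies
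\[
\sigma_G(u)-\sigma_{G'}(u)\le(b-a)\,\alpha+K(a+b)\,T/d .
\]
In particular, if $f(d-1)\le\alpha-KT/d$ and $f(d)\ge\alpha+KT/d$, then $G$ is a NE for every choice of edge owners.
\end{theorem}
\begin{proof}
Take $G$ as in Lemmas~\ref{lem:layer} and~\ref{lem:tail}. The first property holds since $|N_r(u)|\le2T\le n/2$. Consider a change with $a+b\ge1$, and let $X$ be the set of new neighbors. We have $\sigma_G(u)=\sum_{j\ge0}(n-|N_j(u)|)$, and likewise for $G'$. Lemma~\ref{lem:tail} gives
\[
\sigma_G(u)-\sigma_{G'}(u)\le\sum_{j=1}^{r+1}\big(|N'_j(u)|-|N_j(u)|\big)+T/d .
\]
Since $N'_j(u)\subseteq N_j(u)\cup N_{j-1}(X)$, the terms with $j\le r$ add up to at most $\Oh(bT/d)$. If $b\le4d^{3/2}$, then Lemma~\ref{lem:layer} bounds the term with $j=r+1$. If $b>4d^{3/2}$, then this term is at most $n\le(b-a)\alpha$, because $a\le d$ and $\alpha\ge T/2$. This proves the inequality.

Finally, a move of agent $u$ is an $(a,b)$-change which increases her edge cost by $bf(d)-af(d-1)$. Under the stated conditions this is at least $(b-a)\alpha+K(a+b)T/d$.
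\end{proof}

\subsection{Price of Anarchy}
It remains to find a degree at which a given price function jumps over the narrow window of Theorem~\ref{thm:regular}. We take the first degree at which it overtakes a function that grows like $d^r$.

\begin{theorem}\label{thm:lower}
If a price function $f$ is not polynomially bounded, then there are NE of arbitrarily large average distance. Hence the PoA is unbounded in the degNCG and in the deg$k$NCG for every $k$.
\end{theorem}
\begin{proof}
We may assume $d_0\ge\max\{4K,4\}$. Let $g(d)=(1-d^{-1/2})(d-\frac12)^r$, where $r\ge\max\{20,8K\}$ is any integer so large that $f(d_0)<g(d_0)$. As $f$ is not polynomially bounded, there is a least $d>d_0$ with $f(d)\ge g(d)$. For this $d$ we have $\alpha\ge T/2$, and
\[
f(d)\ge\alpha\left(1+\frac1{2m}\right)^r\ge\alpha\left(1+\frac{4K}{d}\right)\ge\alpha+\frac{KT}{d}.
\]
By the minimality of $d$,
\[
f(d-1)<g(d-1)\le\alpha\left(1-\frac1{2m}\right)^r\le\frac{\alpha}{1+4K/d}\le\alpha\left(1-\frac{2K}{d}\right)\le\alpha-\frac{KT}{d}.
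\]
So Theorem~\ref{thm:regular} gives a NE with average distance at least $r/2$. By~\eqref{eq:opt}, its social cost is at least $r/(4+2f(0))$ times the optimum, and $r$ can be arbitrarily large.
\end{proof}

\noindent For example, for $f(d)=2^d$ and large $r$ the proof selects a degree $d\le r^2$. So the PoA is $\Omega(\log n/\log\log n)$ for infinitely many $n$. Theorems~\ref{thm:diam}, \ref{thm:poa} and~\ref{thm:lower} yield our main result.

\begin{corollary}\label{cor:main}
For a gradual price function $f$ the following are equivalent.
\begin{enumerate}
\item The function $f$ is polynomially bounded.
\item The PoA of the degNCG is constant.
\item The NE of the degNCG have bounded diameter.
\item The PoA of the deg$k$NCG is constant for some finite $k$.
\end{enumerate}
\end{corollary}

\section{The 2-Local Game}\label{sec:two}
We now show that the last item of Corollary~\ref{cor:main} cannot be strengthened to $k=2$. In this section $f(d)=d^\beta$ for a fixed real $\beta\ge1$.

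\subsection{Bounding the Diameter and the Cost of Bridges}
\begin{lemma}\label{lem:twodiam}
Every $2$NE has diameter $\Oh(n^{1-1/\beta})$.
\end{lemma}
\begin{proof}
Let $v_0,\dots,v_D$ be a shortest path, and assume $\ell=\lfloor D/2\rfloor\ge20$. Let $W$ be the set of nodes with a neighbor on the path. No node has more than three such neighbors, so $\sum_i\deg(v_i)\le3|W|$. We consider the $\ell$ \emph{blocks} $v_{2i-2},v_{2i-1},v_{2i}$. A block is \emph{steep} for a node $w$ if the distances from its two ends to $w$ differ by $2$.

Let $w$ be adjacent to $v_j$. From $v_0$ to $v_j$ the distance to $w$ drops by at least $j-2$. Thus it drops on all but at most two of these edges. The same holds from $v_D$ to $v_j$. At most one block has $v_j$ in its middle. So at most five blocks are not steep for $w$, and fewer than ten blocks fail to be steep for more than half of $W$.

Fewer than $\ell/4$ nodes of the path have degree above $12|W|/\ell$, and they meet fewer than $\ell/2$ blocks. Hence some block is steep for at least $|W|/2$ nodes and has two ends of degree at most $12|W|/\ell$. One of its ends gains at least $|W|/4$ by buying an edge to the other. Therefore $|W|/4\le(12|W|/\ell)^\beta$, which gives $\ell\le48\,n^{1-1/\beta}$.
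\end{proof}

\begin{lemma}\label{lem:twobridges}
The bridges of a $2$NE cost $\Oh(Dn^2+n^{(\beta+1)/2})$ in total.
\end{lemma}
\begin{proof}
Call a bridge \emph{dear} if it costs more than $2^{\beta+2}Dn$. The other bridges cost $\Oh(Dn^2)$ in total. For $\beta=1$ no bridge is dear, so let $\beta>1$.

Let $u$ own a dear bridge $uv$ of price $\pi=(\deg(v)-1)^\beta$. We call $v$ its \emph{head}. Let $x\ne u$ be a neighbor of $v$. Replacing $uv$ by $ux$ increases each distance of $u$ by at most one. Hence $\deg(x)^\beta\ge\pi-n\ge\pi/2$, which implies
\begin{equation}\label{eq:dear}
\deg(x)\ge(\deg(v)-1)/2\qquad\text{and}\qquad(\deg(x)-1)^\beta\ge2^{-\beta-1}\pi>2Dn .
\end{equation}
So $vx$ costs more than $2Dn$, whoever owns it. By Lemma~\ref{lem:cycles}, all edges at $v$ are bridges. The neighbors $x$ thus lie in different components of $G-v$, each with at least $\deg(x)$ nodes. It follows that $(\deg(v)-1)^2\le2n$.

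For a power of two $\Delta\le\sqrt{2n}$, consider the dear bridges whose head $v$ satisfies $\Delta\le\deg(v)-1<2\Delta$. As there are fewer than $n$ bridges, there are at most $2n/\Delta$ such heads. Let $F$ consist of those of these bridges which share their head with another one. By~\eqref{eq:dear}, both ends of an edge in $F$ have degree at least $\Delta/2$. If $F\neq\emptyset$, then each of the $|F|+1$ components of $G-F$ contains such an end. For each component, its number of nodes plus its number of incident edges from $F$ is therefore at least $\Delta/2$. Summing gives $|F|\Delta/2\le n+2|F|\le3n$.

So at most $8n/\Delta$ dear bridges belong to $\Delta$, and each costs at most $(2\Delta)^\beta$. The sum over all $\Delta$ is $\Oh(n^{(\beta+1)/2})$.
\end{proof}

\subsection{Price of Anarchy}
We give two constructions, one with large distances and one with expensive bridges. Both use the following observations on $2$-local moves.
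\begin{itemize}
\item A move decreases each distance of the moving agent by at most one.
\item A new edge to a leaf costs $1$ and shortens only the distance to this leaf.
\item A set of new edges gains at most the sum of what its edges gain individually. For agents who cannot delete edges it thus suffices to check single purchases.
\end{itemize}

\begin{lemma}\label{lem:ring}
For $\beta\ge2$ there are arbitrarily large $2$NE with average distance $\Omega(n^{1-1/\beta})$.
\end{lemma}
\begin{proof}
Let $b$ be a large multiple of $4$ and let $j=\lfloor b^{\beta-1}/4\rfloor$. Choose a multiple $P$ of $j$ with
\begin{equation}\label{eq:P}
b^\beta+b\le P\le(b+1)^\beta-b .
\end{equation}
For $\beta=2$ take $P=b^2+b$. For $\beta>2$ the interval has length at least $\beta b^{\beta-1}-2b\ge j$. Put $a=P/j-b$, so that $a\ge3b$.

Take a cycle of $2(2j+1)$ \emph{hubs}, which are alternately \emph{active} and \emph{passive}. Attach $a-1$ leaves to each active hub and $b-1$ leaves to each passive hub. Every hub owns the edges to her leaves. These are free and cannot be deleted. Every active hub also owns her two cycle edges, at price $b^\beta$ each. We have $n=(2j+1)(a+b)\le3P\le6b^\beta$, and the average distance is $\Omega(j)=\Omega(n^{1-1/\beta})$.

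Let $u$ be active and let $v$ be an adjacent hub. The \emph{side} of $v$ consists of the first $2j$ hubs after $u$ in the direction of $v$, together with their leaves. It has $P$ nodes. The hub opposite to $u$ is passive. So exactly $P+b$ nodes are closer to $v$ than to $u$.

A new edge to an active hub costs $(a+1)^\beta\ge9b^\beta>n+2b^\beta$, so no improving move contains one. Next, let a leaf or a passive hub buy an edge to a passive hub $v$ at distance two. Their common neighbor $u$ is active, and only distances to nodes that are closer to $v$ than to $u$ can decrease. By~\eqref{eq:P}, the gain is at most $P+b\le(b+1)^\beta$, which is the price. Hence leaves and passive hubs cannot improve.

It remains to consider an active hub $u$ who deletes cycle edges and buys edges to leaves of the two adjacent hubs. Each new edge costs $1$ and saves $1$ compared to the old distances. If she deletes $uv$, then her distance increases to every node on the side of $v$, except for the at most $b-1$ leaves of $v$ to which she buys edges. By~\eqref{eq:P}, this loss exceeds the saved price $b^\beta$. The two sides are disjoint, so $u$ cannot improve.
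\end{proof}

\begin{lemma}\label{lem:tree}
For $\beta\ge3$ there are arbitrarily large $2$NE with diameter $4$ and social cost $\Omega(n^{(\beta+1)/2})$.
\end{lemma}
\begin{proof}
Take a root with $q\ge2$ children, and attach $q$ leaves to each child. Then $n=q^2+q+1$. The children own all edges, so the edges at the root cost $q(q-1)^\beta=\Omega(n^{(\beta+1)/2})$ in total.

The root can only buy edges to leaves. A leaf can only buy edges to leaves or to the root, and the latter costs $q^\beta\ge n$. Neither can improve. A child can change her strategy without disconnecting the network only by buying an edge to another child. This raises her edge cost by at least $(q+1)^\beta-(q-1)^\beta\ge6q^2>n$.
\end{proof}

\noindent Combining Lemma~\ref{lem:cycles} and Lemmas~\ref{lem:twodiam}--\ref{lem:tree} with~\eqref{eq:opt} gives the following.

\begin{theorem}\label{thm:two}
For $f(d)=d^\beta$ with fixed $\beta\ge1$, the PoA of the deg$2$NCG is
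\[
\Oh\big(n^{\max\{1-1/\beta,\ (\beta-3)/2\}}\big).
\]
For $\beta\ge2$ this bound is tight up to a constant factor for infinitely many $n$.
\end{theorem}

\noindent For $\beta=1$ the upper bound is constant, which improves the bound $\Oh(\sqrt n)$ from~\cite{CLMM17}. At $\beta=(5+\sqrt{17})/2$ the main source of inefficiency changes from long distances to expensive bridges.

\section{Conclusion}
We have shown that a gradual degree price guarantees a constant Price of Anarchy exactly if it is polynomially bounded. In this case agents need to act only within a constant radius, although radius two is not always enough. For every price function that is not polynomially bounded, suitable random regular networks are equilibria whose social cost exceeds the optimum by an arbitrarily large factor.

Three questions remain open. First, our sufficient radius grows linearly with the exponent $\beta$, and we do not know whether one fixed radius $k\ge3$ works for all monomials. Second, for $1<\beta<2$ we have no lower bound that matches Theorem~\ref{thm:two}. Third, the lower bound in Theorem~\ref{thm:beta} uses a network whose size depends on $\beta$. It would be interesting to know whether the dependence on $\beta$ stays exponential when $n$ tends to infinity first.

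\end{document}
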